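\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Online Robust Multivariate Linear Regression:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Godichon-Baggioni, Robin and Sansonnet proved almost sure rates, asymptotic normality and mean square bounds for a robust online estimate in the multivariate Gaussian linear model. They deduced them from general theorems on stochastic algorithms. We give a short, self-contained proof of all these assertions. The rescaled squared error is dominated, path by path, by a scalar reflected walk, and this one comparison controls it both almost surely and in mean square. Kronecker's lemma then reduces the averaged estimate to a sum of independent variables. The Euclidean and Mahalanobis criteria are treated together, under weaker assumptions than the original ones.
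\end{abstract}

\section{Introduction}

Let a response $Y\in\R^q$ and a vector of covariates $X\in\R^p$ be linked by
\begin{equation}\label{model}
Y=\beta^*X+\epsilon ,
\end{equation}
where $\beta^*$ is an unknown $q\times p$ matrix, $\epsilon\sim\mathcal N_q(0,\Sigma)$ is independent of $X$, and $\Sigma$ is positive definite.

\textbf{Robust estimation.}
To limit the influence of outlying responses, \citet{GRS} minimize the expected norm of $Y-\beta X$ by a stochastic gradient algorithm with weighted averaging. Their main result (Theorem~2 for the Euclidean norm, repeated as Theorem~3 for the Mahalanobis norm) gives almost sure and mean square rates for the iterates and their averages, and a central limit theorem for the averages. There are two obstacles: the criterion is not strongly convex, and $X$ has only polynomial moments.

\textbf{Objective.}
We prove these two theorems without using any result on stochastic approximation. The starting point is a feature of the model. At each step, the first order increase of the squared error is at most a constant times the step size times $\|\epsilon\|$, \emph{however large $X$ is}. An exponential inequality therefore holds even for heavy-tailed covariates. It gives the almost sure rate directly, with no preliminary proof of consistency. It also shows that the random constant in this rate is square integrable when $X$ has enough moments, from which the mean square bounds follow in a few lines.

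\textbf{Some related works.}
The original proof checks the hypotheses of \citet{GBa,GBb}, which build on \citet{Pel98,Pel00}. Other mean square bounds without strong convexity are given by \citet{GB21} and \citet{GP}. The latter use an exponential Lyapunov function, and require exponential moments of the gradient noise when the criterion grows linearly. For simplex medians, \citet{GS} obtain the same almost sure rates as we do, under an analogous moment condition. For the geometric median, \citet{GGRS} insert a suboptimal fourth moment bound in the recursion for the second moment, as we do in Section~\ref{sec:thm}. Time-uniform bounds for iterative algorithms are studied by \citet{PRS}.

Our tools are classical. The reflected walk is that of \citet{Lin}, and exponential drift arguments go back at least to \citet{Haj}. Lemma~\ref{lem:exp} is akin to the central condition of \citet{vE}, and the logarithmic truncation in \eqref{defD} is in the spirit of \citet{Cat}. The decomposition of the averaged error and the use of a Taylor remainder of order $1+\eta$ follow \citet{PJ} and \citet{Pel00}; see \citet{WZW} for general weights. What we add is the pathwise argument of Section~\ref{sec:prop}, and the single proof of all the assertions that it allows.

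\textbf{Outline.}
Section~\ref{sec:frame} fixes the notation and Section~\ref{sec:online} states the results. Section~\ref{sec:comp} compares the argument with the existing one. Section~\ref{sec:proofs} contains the proofs.

\section{Framework for robust regression}\label{sec:frame}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Fix a symmetric positive definite $q\times q$ matrix $B$ and set $N(y)=(y^\top By)^{1/2}$. The criterion is $\beta\mapsto\E[N(Y-\beta X)]$, and the cases of interest are $B=I_q$ and $B=\Sigma^{-1}$. At $y\neq0$, the gradient and Hessian of $N$ are
\[
u(y)=\frac{By}{N(y)}\qquad\text{and}\qquad J(y)=\frac{B-u(y)u(y)^\top}{N(y)} .
\]
With $u(0)=0$, the map $u$ is a bounded, odd subgradient of $N$. In particular $\E[u(\epsilon)]=0$. For $q\geq2$, put
\[
A=\E[J(\epsilon)],\qquad V=\E[u(\epsilon)u(\epsilon)^\top],\qquad \Lambda=\E[XX^\top].
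\]
The matrix $A$ is finite because $\E\|\epsilon\|^{-s}<\infty$ for $0<s<q$. It is positive definite because, by the Cauchy--Schwarz inequality, $z^\top J(y)z>0$ unless $z$ and $y$ are collinear.

\section{Online estimation of $\beta^*$}\label{sec:online}

\subsection{The algorithm and its convergence}

Let $(X_n,Y_n)_{n\geq1}$ be independent observations from \eqref{model}, with noises $\epsilon_n$. Let $\beta_0$ be bounded and independent of them. Given $\gamma_n=c_\gamma n^{-\gamma}$, with $c_\gamma>0$ and $\gamma\in(1/2,1)$, the estimates are
\[
\beta_n=\beta_{n-1}+\gamma_n\,u(Y_n-\beta_{n-1}X_n)X_n^\top
\qquad\text{and}\qquad
\overline\beta_{n}=\frac1{\Omega_{n+1}}\sum_{k=1}^{n+1}\omega_k\beta_{k-1},
\]
where $\omega_k=(\ln k)^w$ with $w\geq0$, and $\Omega_n=\omega_1+\dots+\omega_n$. We only use that the weights are nonnegative, nondecreasing and not all zero, with $\Omega_n\sim n\omega_n$. Shifting their index, as in the Mahalanobis recursion of \citet{GRS}, is thus harmless. Let $\varphi(\beta)\in\R^{pq}$ list the entries of $\beta$ row by row.

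\begin{theorem}\label{thm}
Let $q\geq2$, let $\Lambda$ be positive definite, and let $\E\|X\|^{2+2\eta}<\infty$ for some $\eta>\frac1\gamma-1$. Then, almost surely,
\begin{equation}\label{as}
\|\beta_n-\beta^*\|^2=O\Big(\frac{\ln n}{n^\gamma}\Big)
\qquad\text{and}\qquad
\|\overline\beta_n-\beta^*\|^2=O\Big(\frac{\ln\ln n}{n}\Big).
\end{equation}
Moreover,
\begin{equation}\label{clt}
\sqrt n\,\big(\varphi(\overline\beta_n)-\varphi(\beta^*)\big)\xrightarrow[n\to\infty]{\mathcal L}\mathcal N_{pq}\big(0,\;A^{-1}VA^{-1}\otimes\Lambda^{-1}\big).
\end{equation}
Under the further condition
\begin{equation}\label{H}
\E\|X\|^{4/(1-\gamma)}<\infty,\tag{H}
\end{equation}
there are constants $C_0,C_1$ such that, for every $n\geq1$,
\begin{equation}\label{L2}
\E\|\beta_n-\beta^*\|^2\leq\frac{C_0}{n^\gamma}
\qquad\text{and}\qquad
\E\|\overline\beta_n-\beta^*\|^2\leq\frac{C_1}{n}.
\end{equation}
\end{theorem}

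All the assertions are deduced from the following estimate.

\begin{proposition}\label{prop}
Under the assumptions of the first sentence of Theorem~\ref{thm}, the random variable
\[
R=\sup_{n\geq1}\frac{\|\beta_n-\beta^*\|^2}{\gamma_n\ln(n+1)}
\]
is almost surely finite. Under \eqref{H}, it belongs to $L^2$.
\end{proposition}

\subsection{The Euclidean and Mahalanobis criteria}

For $B=I_q$, put $V_\epsilon=\epsilon\epsilon^\top/\|\epsilon\|^2$. Then $A=\E[(I_q-V_\epsilon)/\|\epsilon\|]$ and $V=\E[V_\epsilon]$, which gives the covariance in Theorem~2 of \citet{GRS}.

For $B=\Sigma^{-1}$, write $\Sigma^{-1/2}\epsilon=\chi\Theta$, where $\Theta$ is uniform on the unit sphere and $\chi$ is an independent chi variable with $q$ degrees of freedom. Then $N(\epsilon)=\chi$ and $u(\epsilon)=\Sigma^{-1/2}\Theta$, so $V=\Sigma^{-1}/q$ and $A=\frac{q-1}{q}\E[\chi^{-1}]\Sigma^{-1}$. Since $\E[\chi^{-1}]=\Gamma(\frac{q-1}2)/(\sqrt2\,\Gamma(\frac q2))$, we get
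\[
A^{-1}VA^{-1}=\frac{2q}{(q-1)^2}\,\frac{\Gamma(\frac q2)^2}{\Gamma(\frac{q-1}2)^2}\,\Sigma ,
\]
as in their Theorem~3.

\begin{remark}
Theorem~\ref{thm} contains both original theorems. These assume $q\geq3$ and a moment of order $\max\{3,2+2\eta\}$, ask for moments of every order to get \eqref{L2}, and have $\ln n$ in place of $\ln\ln n$ in \eqref{as}. By conditioning, \eqref{as} and \eqref{clt} also hold when $\beta_0$ is unbounded.
\end{remark}

\section{Comparison with the existing proof}\label{sec:comp}

For each of the two norms, \citet{GRS} bound inverse moments of the residual uniformly in $\beta$ and show that the Hessian of the criterion is bounded and Lipschitz. The convergence itself is then imported. In \citet{GBa}, the almost sure analysis goes through consistency, a linearized recursion, a martingale weighted by products of matrices, and a stabilization lemma. The moment bounds need a separate induction, which couples the moments of consecutive even orders. Asymptotic normality rests on martingale limit theory.

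Here Proposition~\ref{prop} replaces both the almost sure analysis and the induction on moments, and the gradient is expanded at $\beta^*$ only. Apart from elementary inequalities, we use four textbook facts.
\begin{enumerate}
\item[(F1)] A nonnegative supermartingale started at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.
\item[(F2)] A series of square integrable martingale differences converges almost surely if the sum of the conditional variances is almost surely finite. It converges in $L^2$ if this sum is integrable.
\item[(F3)] (Kronecker's lemma.) If $\sum x_k$ converges in a normed space and $0\leq h_k\uparrow\infty$, then $h_n^{-1}\sum_{k\leq n}h_kx_k\to0$.
\item[(F4)] The partial sums of centered, square integrable i.i.d.\ vectors obey the central limit theorem and are $O(\sqrt{n\ln\ln n})$ almost surely.
\end{enumerate}

\section{Proofs}\label{sec:proofs}

Since $\frac1\gamma-1<1$, we may assume that $\eta<1$. Put $\Delta_n=\beta_n-\beta^*$ and $\psi(s)=s/(1+s)$. Let $\F_n$ be generated by $\beta_0$ and the first $n$ observations. The letter $C$ denotes deterministic constants, independent of $n$, which may change from line to line. Two lemmas on the noise, which do not involve the algorithm, are stated and proved in Section~\ref{sec:lem}.

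\subsection{Proof of Proposition~\ref{prop}}\label{sec:prop}

\textbf{One step of the algorithm.}
Fix $\lambda\in(0,1]$ so small that Lemma~\ref{lem:exp} applies and $\lambda\sup\|u\|^2\leq2$. Set
\[
S_n=\tfrac\lambda2\|\Delta_n\|^2,\qquad W_n=\big\langle\Delta_{n-1}X_n,\,u(\epsilon_n-\Delta_{n-1}X_n)\big\rangle,\qquad t_n=\gamma_n\|X_n\|^2 .
\]
Expanding the square gives $S_n\leq S_{n-1}+\gamma_n(\lambda W_n+t_n)$, and Lemma~\ref{lem:exp} gives
\[
\E[e^{\lambda W_n}\mid\F_{n-1},X_n]\leq1-c\,\psi(\|\Delta_{n-1}X_n\|^2).
\]
Since $\Lambda$ is positive definite, the smallest eigenvalue $\mu$ of $\E[XX^\top/(1+\|X\|^2)]$ is positive. For every fixed matrix $\Delta$,
\[
\E\,\psi(\|\Delta X\|^2)\geq\E\bigg[\frac{\|\Delta X\|^2}{(1+\|\Delta\|^2)(1+\|X\|^2)}\bigg]\geq\mu\,\psi(\|\Delta\|^2).
\]
With $a=\min\{c\mu,1/c_\gamma\}$ and $b=\E\|X\|^2$, it follows that
\[
\E[e^{\lambda W_n}(1+t_n)\mid\F_{n-1}]\leq1-a\psi(S_{n-1})+b\gamma_n\leq e^{-a\psi(S_{n-1})+b\gamma_n}.
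\]
Define
\begin{equation}\label{defD}
D_n=\lambda W_n+\ln(1+t_n)+a\psi(S_{n-1})-b\gamma_n,\qquad r_n=t_n-\ln(1+t_n).
\end{equation}
Then $0\leq r_n\leq\min\{t_n,t_n^2\}\leq t_n^{1+\eta}$, and we have shown that
\begin{equation}\label{key}
S_n\leq S_{n-1}+\gamma_n\big(-a\psi(S_{n-1})+b\gamma_n+D_n+r_n\big),\qquad\E[e^{D_n}\mid\F_{n-1}]\leq1 .
\end{equation}

\textbf{Bounding the trajectory.}
Let $M=1+\sup_{n\geq0}S_n$ and $D^*=\sup_{n\geq0}\sum_{k=1}^nk^{-\gamma}D_k$. Summing \eqref{key} and using $r_k\leq t_k$, we get
\[
M\leq1+S_0+c_\gamma D^*+\sum_{k\geq1}\gamma_k^2\big(b+\|X_k\|^2\big).
\]
As $k^{-\gamma}\leq1$, Jensen's inequality shows that $\exp(\sum_{k\leq n}k^{-\gamma}D_k)$ is a supermartingale. Thus $\Prob(D^*>x)\leq e^{-x}$ by (F1). Since $\sum\gamma_k^2<\infty$, the variable $M$ is almost surely finite. Under \eqref{H}, it belongs to $L^{2/(1-\gamma)}$ by Minkowski's inequality.

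\medskip
\textbf{A reflected walk.}
Let $Q_0=0$ and $Q_n=\max\{Q_{n-1}+D_n,0\}$. Then $e^{Q_n}\leq1+e^{Q_{n-1}}e^{D_n}$, so $\E[e^{Q_n}]\leq n+1$. By Markov's inequality, $Q^*=\sup_{n\geq1}Q_n/\ln(n+1)$ satisfies
\[
\Prob(Q^*>3+x)\leq\sum_{n\geq1}(n+1)^{-2-x}\leq2^{-x}\qquad(x\geq0).
\]
In particular $Q^*\in L^2$.

\medskip
\textbf{Comparing the error with the walk.}
This step is deterministic, so it does not matter that $M$ depends on the whole trajectory. Put
\[
Z_n=\frac{S_n}{\gamma_n},\qquad T=\bigg\lceil\Big(\frac{2M}{ac_\gamma}\Big)^{1/(1-\gamma)}\bigg\rceil,\qquad K=\frac{2bM}{a}+\frac{M}{\gamma_T}\leq CM^{1/(1-\gamma)} .
\]
We claim that, for every $n\geq1$,
\begin{equation}\label{compare}
Z_n\leq K+Q_n+\sum_{k=1}^nr_k .
\end{equation}
For $n\leq T$, this holds because $Z_n\leq M/\gamma_T$. For $n>T$, we have $\gamma_n^{-1}-\gamma_{n-1}^{-1}\leq(n-1)^{\gamma-1}/c_\gamma\leq a/(2M)$. Also, $\psi(S_{n-1})\geq S_{n-1}/M$. Dividing \eqref{key} by $\gamma_n$ and setting $\theta_n=a\gamma_n/(2M)\in(0,1)$, we obtain
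\[
Z_n\leq Z_{n-1}-\frac{a}{2M}S_{n-1}+b\gamma_n+D_n+r_n\leq(1-\theta_n)Z_{n-1}+\theta_nK+D_n+r_n .
\]
Hence $Z_n\leq\max\{Z_{n-1},K\}+D_n+r_n$. Since $Q_{n-1}\geq0$ and $Q_{n-1}+D_n\leq Q_n$, claim \eqref{compare} follows by induction. It yields
\[
R\leq C\Big(M^{1/(1-\gamma)}+Q^*+\sum_{k\geq1}\gamma_k^{1+\eta}\|X_k\|^{2+2\eta}\Big).
\]
The series is integrable because $\gamma(1+\eta)>1$. Under \eqref{H} it belongs to $L^2$, because $4+4\eta<8<4/(1-\gamma)$. Together with the bounds on $M$ and $Q^*$, this proves both assertions.\qed

\subsection{Proof of Theorem~\ref{thm}}\label{sec:thm}

\textbf{Convergence of the iterates.}
The first part of \eqref{as} is the finiteness of $R$. Assume \eqref{H}. Then $\E[S_n^2]\leq C\gamma_n^2\ln^2(n+1)\leq C\gamma_{n+1}$ for $n\geq1$. Take expectations in \eqref{key}, using $\psi(s)\geq s-s^2$, $\E[r_n]\leq b\gamma_n$ and, by Jensen's inequality, $\E[D_n]\leq0$. This gives
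\[
\E[S_n]\leq(1-a\gamma_n)\E[S_{n-1}]+C\gamma_n^2 .
\]
Since $\gamma_{n-1}/\gamma_n=1+o(\gamma_n)$, for $n$ large enough,
\[
\E[Z_n]\leq(1-a\gamma_n/2)\,\E[Z_{n-1}]+C\gamma_n\leq\max\{\E[Z_{n-1}],\,2C/a\}.
\]
So $\E[Z_n]$ is bounded, which is the first part of \eqref{L2}.

\medskip
\textbf{A convergent series.}
The matrices $\xi_n=u(\epsilon_n)X_n^\top$ are i.i.d., centered and square integrable. We show that
\begin{equation}\label{series}
\sum_{n\geq1}\frac{A\Delta_{n-1}\Lambda-\xi_n}{\sqrt n}\quad\text{converges almost surely, and also in $L^2$ under \eqref{H}.}
\end{equation}
Since $\gamma<1<\gamma(1+\eta)$, we can choose $\delta$ with $\max\{\gamma-\frac12,\frac1{2+2\eta}\}<\delta<\frac\gamma2$. Let $L=\sup_{n\geq1}n^\delta\|\Delta_{n-1}\|$. Then $L^2\leq C(1+R)$, so $L$ is almost surely finite, and it has a fourth moment under \eqref{H}. Put $U_n=u(\epsilon_n-\Delta_{n-1}X_n)X_n^\top$ and write
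\[
A\Delta_{n-1}\Lambda-\xi_n=\rho_n+\zeta_n-U_n,
\]
where $\rho_n=\E[U_n\mid\F_{n-1}]+A\Delta_{n-1}\Lambda$, and $\zeta_n=U_n-\xi_n-\E[U_n-\xi_n\mid\F_{n-1}]$ is a martingale difference. Apply Lemma~\ref{lem:taylor} with $z=\Delta_{n-1}X_n$ and integrate over $X_n$. As $\E\|X\|^{2+\eta}<\infty$,
\[
\|\rho_n\|\leq C\|\Delta_{n-1}\|^{1+\eta}\leq CL^{1+\eta}n^{-\delta(1+\eta)},\qquad
\E\big[\|\zeta_n\|^2\mid\F_{n-1}\big]\leq C\|\Delta_{n-1}\|^{\eta}\leq CL^\eta n^{-\delta\eta}.
\]
Hence $\sum\rho_n/\sqrt n$ converges in the senses required by \eqref{series}, because $\delta(1+\eta)>1/2$. So does $\sum\zeta_n/\sqrt n$, by (F2). Finally, $U_n=(\Delta_n-\Delta_{n-1})/\gamma_n$, and summation by parts with $\kappa=\gamma-\frac12$ gives
\[
c_\gamma\sum_{n=1}^m\frac{U_n}{\sqrt n}=m^\kappa\Delta_m-\sum_{n=1}^m\big(n^\kappa-(n-1)^\kappa\big)\Delta_{n-1}.
\]
On the right, the first term has norm at most $Lm^{\kappa-\delta}$, and the $n$th summand has norm at most $Ln^{\kappa-\delta-1}$. Since $\kappa<\delta$, this proves \eqref{series}.

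\medskip
\textbf{Convergence of the averages.}
Apply (F3) to \eqref{series} with $h_k=\omega_k\sqrt k$. We obtain
\begin{equation}\label{repr}
\frac{\Omega_n}{n\omega_n}\,\sqrt n\,A(\overline\beta_{n-1}-\beta^*)\Lambda=\frac{P_n}{\sqrt n}+o(1),\qquad P_n=\sum_{k=1}^n\frac{\omega_k}{\omega_n}\xi_k ,
\end{equation}
almost surely, and also in $L^2$ under \eqref{H}. Recall that $\Omega_n/(n\omega_n)\to1$ and that $A$ and $\Lambda$ are invertible. Since $\E\|P_n\|^2\leq n\E\|\xi_1\|^2$, the second part of \eqref{L2} follows.

Let $\Xi_n=\xi_1+\dots+\xi_n$. Summation by parts and independence give, respectively,
\[
\|P_n\|\leq2\max_{k\leq n}\|\Xi_k\|\qquad\text{and}\qquad\E\|P_n-\Xi_n\|^2\leq\E\|\xi_1\|^2\sum_{k=1}^n\Big(1-\frac{\omega_k}{\omega_n}\Big)=o(n).
\]
By \eqref{repr} and (F4), the first bound proves the second part of \eqref{as}. The second bound shows that $\sqrt n\,\varphi(\overline\beta_n-\beta^*)$ is asymptotically centered normal, with the covariance of
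\[
\varphi(A^{-1}\xi_1\Lambda^{-1})=\big(A^{-1}u(\epsilon_1)\big)\otimes\big(\Lambda^{-1}X_1\big).
\]
As $\epsilon_1$ and $X_1$ are independent, this covariance is $A^{-1}VA^{-1}\otimes\Lambda^{-1}$, which proves \eqref{clt}.\qed

\subsection{Two lemmas on the noise}\label{sec:lem}

\begin{lemma}\label{lem:taylor}
Let $q\geq2$ and $\eta\in(0,1)$. There is a constant $C$ such that, for every $z\in\R^q$,
\[
\big\|\E[u(\epsilon-z)]+Az\big\|\leq C\|z\|^{1+\eta}\qquad\text{and}\qquad\E\|u(\epsilon-z)-u(\epsilon)\|^2\leq C\|z\|^\eta .
\]
\end{lemma}

\begin{proof}
For $y\neq0$,
\[
\|u(y-z)-u(y)+J(y)z\|\leq C\Big(\frac{\|z\|}{\|y\|}\Big)^{1+\eta}\qquad\text{and}\qquad\|u(y-z)-u(y)\|^2\leq C\Big(\frac{\|z\|}{\|y\|}\Big)^{\eta}.
\]
Indeed, nothing changes when $y$ and $z$ are multiplied by the same positive number, so we may take $\|y\|=1$. For $\|z\|\leq1/2$, the bounds follow from Taylor's formula. For $\|z\|>1/2$, they hold because $u$ is bounded and $J$ is bounded on the unit sphere. Now take $y=\epsilon$ and integrate, using $\E[u(\epsilon)]=0$ and $1+\eta<q$.
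\end{proof}

\begin{lemma}\label{lem:exp}
Let $q\geq2$. For every sufficiently small $\lambda>0$, there is $c>0$ such that, for every $z\in\R^q$,
\[
\E\big[e^{\lambda\langle z,\,u(\epsilon-z)\rangle}\big]\leq1-c\,\psi(\|z\|^2).
\]
\end{lemma}

\begin{proof}
Let $W=\langle z,u(\epsilon-z)\rangle$ and $\lambda\in(0,1]$. By convexity and the triangle inequality,
\[
W\leq N(\epsilon)-N(\epsilon-z)\leq2N(\epsilon)-N(z).
\]
Since $\E[e^{2N(\epsilon)}]<\infty$, there is $\ell>0$ such that $\E[e^W]\leq1/2$ whenever $\|z\|\geq\ell$. For these $z$, Jensen's inequality gives $\E[e^{\lambda W}]\leq2^{-\lambda}$.

Now let $\|z\|\leq\ell$. Being a subgradient of a convex function, $u$ is monotone, so $W\leq\langle z,u(\epsilon-\tau z)\rangle$ for $\tau\in(0,1)$. By Lemma~\ref{lem:taylor},
\[
\E[W]\leq-\big(\tau\lambda_{\min}(A)-C\tau^{1+\eta}\ell^\eta\big)\|z\|^2=-c_0\|z\|^2,
\]
and we fix $\tau$ so small that $c_0>0$. Since $|W|\leq C\|z\|\leq C\ell$, we have $e^{\lambda W}\leq1+\lambda W+C\lambda^2\|z\|^2$, with $C$ independent of $\lambda$ and $z$. Hence $\E[e^{\lambda W}]\leq1-\lambda c_0\|z\|^2/2$ for all sufficiently small $\lambda$. As $\psi(s)\leq\min\{s,1\}$, the lemma holds with $c=\min\{1-2^{-\lambda},\lambda c_0/2\}$.
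\end{proof}

\begin{thebibliography}{99}

\bibitem[Catoni(2012)]{Cat}
Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48:1148--1185.

\bibitem[Gadat and Panloup(2017)]{GP}
Gadat, S. and Panloup, F. (2017). Optimal non-asymptotic bound of the Ruppert--Polyak averaging without strong convexity. arXiv:1709.03342.

\bibitem[Godichon-Baggioni(2019a)]{GBa}
Godichon-Baggioni, A. (2019a). $L^p$ and almost sure rates of convergence of averaged stochastic gradient algorithms: locally strongly convex objective. \emph{ESAIM Probab. Stat.}, 23:841--873. arXiv:1609.05479.

\bibitem[Godichon-Baggioni(2019b)]{GBb}
Godichon-Baggioni, A. (2019b). Online estimation of the asymptotic variance for averaged stochastic gradient algorithms. \emph{J. Statist. Plann. Inference}, 203:1--19.

\bibitem[Godichon-Baggioni(2021)]{GB21}
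Godichon-Baggioni, A. (2021). Convergence in quadratic mean of averaged stochastic gradient algorithms without strong convexity nor bounded gradient. arXiv:2107.12058.

\bibitem[Godichon-Baggioni et~al.(2024)]{GRS}
Godichon-Baggioni, A., Robin, S., and Sansonnet, L. (2024). Online and offline robust multivariate linear regression. arXiv:2404.19496. Statements and theorem numbers refer to the revised version, whose Theorem~1 concerns the breakdown point.

\bibitem[Godichon-Baggioni and Sall\'e(2026)]{GS}
Godichon-Baggioni, A. and Sall\'e, G. (2026). Recursive estimation of the Oja median and related simplex medians. arXiv:2611.32604.

\bibitem[Guillot et~al.(2026)]{GGRS}
Guillot, P., Godichon-Baggioni, A., Robin, S., and Sansonnet, L. (2026). Geometric median and missing data. arXiv:2612.26202.

\bibitem[Hajek(1982)]{Haj}
Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.}, 14:502--525.

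\bibitem[Lindley(1952)]{Lin}
Lindley, D.~V. (1952). The theory of queues with a single server. \emph{Proc. Cambridge Philos. Soc.}, 48:277--289.

\bibitem[Pelletier(1998)]{Pel98}
Pelletier, M. (1998). On the almost sure asymptotic behaviour of stochastic algorithms. \emph{Stochastic Process. Appl.}, 78:217--244.

\bibitem[Pelletier(2000)]{Pel00}
Pelletier, M. (2000). Asymptotic almost sure efficiency of averaged stochastic algorithms. \emph{SIAM J. Control Optim.}, 39:49--72.

\bibitem[Pham et~al.(2025)]{PRS}
Pham, T., Rinaldo, A., and Sarkar, P. (2025). Time-uniform concentration bounds for iterative algorithms. arXiv:2511.18273.

\bibitem[Polyak and Juditsky(1992)]{PJ}
Polyak, B.~T. and Juditsky, A.~B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30:838--855.

\bibitem[van Erven et~al.(2015)]{vE}
van Erven, T., Gr\"unwald, P.~D., Mehta, N.~A., Reid, M.~D., and Williamson, R.~C. (2015). Fast rates in statistical and online learning. \emph{J. Mach. Learn. Res.}, 16:1793--1861.

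\bibitem[Wei et~al.(2023)]{WZW}
Wei, Z., Zhu, W., and Wu, W.~B. (2023). Weighted averaged stochastic gradient descent: asymptotic normality and optimality. arXiv:2307.06915.

\end{thebibliography}

\end{document}
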